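\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oneU}{\mathbf{1}_{\mathcal{U}}}
\newcommand{\oneV}{\mathbf{1}_{\mathcal{V}}}

\title{Universality of PieClam: A Short Proof Without Regularity Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that the graph autoencoders IeClam and PieClam of Zilberg and Levie are universal: they reconstruct every graph up to a prescribed log cut distance, with a number of communities that depends only on that distance. The theorem has two versions, with and without a cone constraint on the features, and each was originally derived from a weak regularity lemma. We use no regularity lemma and no energy increment. For the cone version, we group the nodes by their adjacency to a few random nodes, and average over several such groupings. The analysis consists of two applications of the variance bound for an average. The unconstrained version follows from Bessel's inequality. Both proofs need fewer communities than the original statements allow. In the cone, the bound drops from $16^q$ to $8q2^q$, where $q=\lceil\log^2(2/\epsilon)/\epsilon^2\rceil$ and $\epsilon$ is the error.
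\end{abstract}

\section{Introduction}

A community affiliation model describes each node of a graph by its memberships in a list of communities, and computes edge probabilities from these memberships. In BigClam \cite{BigClam}, a shared community can only make an edge more likely. Zilberg and Levie \cite{PieClam} added exclusive communities, which make an edge less likely. They called the resulting model IeClam, and its extension by a learned prior PieClam. Their main result is that these models are \emph{universal}: for each error tolerance, one number of communities suffices for all graphs of all sizes.

They prove two versions of this result. For unconstrained features, they invoke a weak regularity lemma for intersecting communities \cite{ICG}. For features in the \emph{pairwise cone}, where the decoder always outputs valid probabilities, they invoke the weak regularity lemma for partitions \cite{FK,LS}, and then allocate communities to each pair of classes. In both versions, the regularity lemma does the work of approximation.

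\paragraph{Our Contribution.} We prove both versions from scratch, in about a page. A change of coordinates reduces the problem to approximating a bounded matrix in cut norm by a product $\Y\Z^\top$ with few columns. The cone constraint says that $\Y$ and $\Z$ are non-negative. The product need not be symmetric or have a block structure.

The main new step is the construction of non-negative factors. A regularity partition must be accurate on all blocks $\mathcal{U}\times\mathcal{V}$ of the graph simultaneously, and is usually found by repeatedly repairing a bad block. Accuracy on one fixed block is much easier. The adjacencies of a node to a few random nodes estimate its number of neighbors in $\mathcal{V}$, so grouping the nodes by these adjacencies makes a small error in expectation. This grouping does not depend on the block. Hence, the \emph{expected} grouped matrix is accurate on all blocks at once. Since communities may overlap, IeClam can represent an average of several groupings, and a small sample of groupings is close to the expectation.

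This argument establishes universality on its own, and gives an explicit randomized encoder. For the polynomial bound on unconstrained features, we use a stripped-down form of the known spectral truncation argument, in which Bessel's inequality replaces the spectral theorem.

The statements are in Section \ref{sec:universality} and the proofs in Appendix \ref{app:proofs}. Appendix \ref{app:related} compares the proofs with earlier work and credits the ideas they borrow.

\section{Inclusive and Exclusive Community Affiliation Models}

We first fix notations and recall the decoder of \cite{PieClam}.

\subsection{Notations}

Graphs are undirected and may be weighted. A graph on the nodes $[N]=\{1,\ldots,N\}$, with edge set $E$, is given by a symmetric adjacency matrix $\mathbf{A}\in[0,1]^{N\times N}$. A matrix $\Y$ has entries $y_{n,m}$ and rows $\mathbf{y}_n^\top$. We write $\|\cdot\|$ for the Euclidean norm, $\oneU\in\{0,1\}^N$ for the indicator vector of $\mathcal{U}\subset[N]$, and $\E$ for expectation, taken entrywise on vectors and matrices.

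\subsection{The IeClam and PieClam Decoder}

With $C$ inclusive and $C$ exclusive communities, node $n$ is represented by an \emph{affiliation feature} $\mathbf{f}_n=(\mathbf{t}_n,\mathbf{s}_n)\in\mathbb{R}^{2C}$, where $\mathbf{t}_n,\mathbf{s}_n\in\mathbb{R}^C$. The \emph{decoded matrix} $\mathbf{P}$ has entries
\begin{equation}
\label{eq:decoder}
p_{n,m}=1-\exp\big(-\mathbf{t}_n^\top\mathbf{t}_m+\mathbf{s}_n^\top\mathbf{s}_m\big).
\end{equation}
These are always less than $1$, and they are non-negative if the features lie in the following set.

\begin{definition}
A feature $(\mathbf{t},\mathbf{s})\in\mathbb{R}^{2C}$ belongs to the \emph{pairwise cone} $\mathcal{T}$ if all coordinates of $\mathbf{t}+\mathbf{s}$ and of $\mathbf{t}-\mathbf{s}$ are non-negative.
\end{definition}

PieClam equips IeClam with a prior on the features, and keeps the decoder (\ref{eq:decoder}). Universality concerns only the decoder, so it is the same statement for both models.

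\section{Universality Without Regularity}
\label{sec:universality}

In this section we recall how the reconstruction error is measured, and state the two theorems.

\subsection{Cut Norm and Log Cut Distance}

\begin{definition}
For $\M\in\mathbb{R}^{N\times N}$, the \emph{cut norm} is
\[\|\M\|_\square=\frac{1}{N^2}\max_{\mathcal{U},\mathcal{V}\subset[N]}\big|\oneU^\top\M\oneV\big|.\]
\end{definition}

This norm is unchanged by transposition, and is at most the mean absolute value of the entries.

\begin{definition}[{\cite[Definition 7]{PieClam}}]
The \emph{log cut distance} from a decoded matrix $\mathbf{P}$ to an adjacency matrix $\mathbf{A}$ is
\begin{equation}
\label{eq:logcut}
D_\square(\mathbf{P}||\mathbf{A})=\inf_{0<d\leq1}\Bigg(d+\bigg\|\Big(\log\frac{1-p_{n,m}}{1-(1-d)a_{n,m}}\Big)_{n,m=1}^N\bigg\|_\square\Bigg).
\end{equation}
\end{definition}

\subsection{The Two Universality Theorems}

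The decoder is \emph{universal} if for each $\epsilon>0$ there is one feature dimension in which every graph has an encoding with $D_\square(\mathbf{P}||\mathbf{A})<\epsilon$. Zero features and $d=1$ always give $D_\square(\mathbf{P}||\mathbf{A})\leq1$, so only $\epsilon\leq1$ needs a proof. As in \cite{PieClam}, the first theorem allows negative entries in $\mathbf{P}$, and the second does not.

\begin{theorem}
\label{thm:free}
Let $0<\epsilon\leq1$ and $K=\lfloor4\log^2(2/\epsilon)/\epsilon^2\rfloor$. Every adjacency matrix $\mathbf{A}\in[0,1]^{N\times N}$, of any size $N$, admits features $\mathbf{f}_1,\ldots,\mathbf{f}_N\in\mathbb{R}^{2K}$ whose decoded matrix satisfies
\[D_\square(\mathbf{P}||\mathbf{A})<\epsilon.\]
In particular, IeClam and PieClam are universal with unconstrained features.
\end{theorem}

\begin{theorem}
\label{thm:cone}
Let $0<\epsilon\leq1$, $q=\lceil\log^2(2/\epsilon)/\epsilon^2\rceil$ and $C=8q2^q$. Every adjacency matrix $\mathbf{A}\in[0,1]^{N\times N}$, of any size $N$, admits features $\mathbf{f}_1,\ldots,\mathbf{f}_N\in\mathcal{T}\subset\mathbb{R}^{2C}$ whose decoded matrix satisfies
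\[D_\square(\mathbf{P}||\mathbf{A})<\epsilon.\]
In particular, IeClam and PieClam are universal with features in the pairwise cone.
\end{theorem}

Theorems 10 and 11 of \cite{PieClam} assert the same conclusions with $K=9\log^2(2/\epsilon)/\epsilon^2$ and $C=2^{4q}$.\footnote{Numbering refers to the arXiv version of September 2024. There, both formulas have a stray minus sign before the squared logarithm. They arise by substituting $R=-\log(\epsilon/2)$ into $R^2$, and we read them accordingly.} Appending zero coordinates changes neither $\mathbf{P}$ nor membership in the cone, and $8q\leq8^q$. Hence, Theorems \ref{thm:free} and \ref{thm:cone} imply the original statements in full. They are proved in Appendices \ref{app:free} and \ref{app:cone}.

\section{Conclusion}

We proved the universality of IeClam and PieClam using only orthogonal projections and variances. In the pairwise cone, the proof exploits the overlap between communities: the model can hold many random partitions at once, so no single partition has to be regular.

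Two limitations of the original theorems remain. The number of communities in the cone is still exponential in $\log^2(2/\epsilon)/\epsilon^2$. Moreover, the error is normalized by $N^2$, so the results say little about sparse graphs.

\appendix

\begin{center}
{\huge \textbf{Appendix}}
\end{center}

\section{Proofs}
\label{app:proofs}

Fix $0<\epsilon\leq1$ and an adjacency matrix $\mathbf{A}$. Let $R=\log(2/\epsilon)$, and let $\X$ be the symmetric matrix with entries
\[x_{n,m}=-\log\big(1-(1-\epsilon/2)a_{n,m}\big)\in[0,R].\]

\subsection{Reduction to Matrix Factorization}

\begin{lemma}
\label{lem:factor}
Suppose that $\Y,\Z\in\mathbb{R}^{N\times C}$ satisfy $\|\X-\Y\Z^\top\|_\square<\epsilon/2$. Then the features
\[\mathbf{t}_n=\tfrac12(\mathbf{y}_n+\mathbf{z}_n),\qquad\mathbf{s}_n=\tfrac12(\mathbf{y}_n-\mathbf{z}_n)\]
give $D_\square(\mathbf{P}||\mathbf{A})<\epsilon$. If $\Y$ and $\Z$ have non-negative entries, these features lie in $\mathcal{T}$.
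\end{lemma}

\begin{proof}
Let $\M=\Y\Z^\top$. Then $-\log(1-p_{n,m})=\frac12(\mathbf{y}_n^\top\mathbf{z}_m+\mathbf{z}_n^\top\mathbf{y}_m)$ is the $(n,m)$ entry of $\frac12(\M+\M^\top)$. Taking $d=\epsilon/2$ in (\ref{eq:logcut}) and using $\X=\X^\top$, we get
\[D_\square(\mathbf{P}||\mathbf{A})\leq\frac\epsilon2+\Big\|\X-\frac{\M+\M^\top}{2}\Big\|_\square\leq\frac\epsilon2+\|\X-\M\|_\square<\epsilon.\]
The last assertion holds because $\mathbf{t}_n+\mathbf{s}_n=\mathbf{y}_n$ and $\mathbf{t}_n-\mathbf{s}_n=\mathbf{z}_n$.
\end{proof}

\subsection{Proof of Universality With Unconstrained Features}
\label{app:free}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $\mathbf{v}_1,\ldots,\mathbf{v}_k\in\mathbb{R}^N$ be a maximal orthonormal family, possibly empty, with $\|\X\mathbf{v}_j\|\geq\epsilon N/2$ for all $j$. Bessel's inequality, applied to each row of $\X$, gives
\[k\epsilon^2N^2/4\leq\sum_{j=1}^k\|\X\mathbf{v}_j\|^2\leq\sum_{n=1}^N\|\mathbf{x}_n\|^2\leq R^2N^2,\]
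so $k\leq K$. Let $\Z\in\mathbb{R}^{N\times K}$ consist of the columns $\mathbf{v}_j$, padded with zero columns, and let $\Y=\X\Z$.

Given $\mathcal{U},\mathcal{V}\subset[N]$, the vector $\mathbf{w}=\oneV-\Z\Z^\top\oneV$ is orthogonal to every $\mathbf{v}_j$ and has norm at most $\sqrt N$. Thus $\|\X\mathbf{w}\|<\epsilon N^{3/2}/2$, since otherwise $\mathbf{w}/\|\mathbf{w}\|$ would extend the family. Therefore
\[\big|\oneU^\top(\X-\Y\Z^\top)\oneV\big|=\big|\oneU^\top\X\mathbf{w}\big|<\epsilon N^2/2,\]
and Lemma \ref{lem:factor} applies.
\end{proof}

\subsection{Proof of Universality in the Pairwise Cone}
\label{app:cone}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
We use twice that an average of $k$ independent $[0,R]$-valued random variables has variance at most $R^2/(4k)\leq q\epsilon^2/(4k)$.

\emph{Sampling.} Draw nodes $m_1,\ldots,m_q\in[N]$ and thresholds $\theta_1,\ldots,\theta_q\in[0,R]$, uniformly and independently. Label each node $n$ by the bits $b_{n,1},\ldots,b_{n,q}$, where $b_{n,j}=1$ if and only if $x_{n,m_j}>\theta_j$. (In an unweighted graph, the label records which sampled nodes are neighbors of $n$.) The labels split $[N]$ into at most $2^q$ classes. Let $\Proj$ be the orthogonal projection onto the vectors that are constant on each class. Then $\Proj\X$ is obtained from $\X$ by replacing each row with the mean row of its class.

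Fix $\mathcal{U},\mathcal{V}\subset[N]$, and define the random vector $\mathbf{h}\in\mathbb{R}^N$ by
\[h_n=\frac1q\sum_{j=1}^qR\,b_{n,j}\,\oneV(m_j).\]
Then $\E\mathbf{h}=\X\oneV/N$, and the variance bound gives $\E\|\mathbf{h}-\E\mathbf{h}\|\leq\epsilon\sqrt N/2$. Since $h_n$ depends on $n$ only through its label, $\mathbf{h}$ is orthogonal to $\oneU-\Proj\oneU$. Since constant vectors lie in the range of $\Proj$, we also have $\|\oneU-\Proj\oneU\|\leq\|\oneU-\frac12\mathbf{1}_{[N]}\|=\sqrt N/2$. By Cauchy--Schwarz,
\[\E\big|\oneU^\top(\X-\Proj\X)\oneV\big|=N\,\E\big|(\oneU-\Proj\oneU)^\top(\E\mathbf{h}-\mathbf{h})\big|\leq\epsilon N^2/4.\]
The distribution of $\Proj$ does not depend on $\mathcal{U},\mathcal{V}$. Moving the expectation inside the absolute value therefore gives
\begin{equation}
\label{eq:bias}
\big\|\X-\E[\Proj\X]\big\|_\square\leq\epsilon/4.
\end{equation}

\emph{Averaging.} Let $\M$ be the average of $8q$ independent copies of $\Proj\X$. The entries of $\Proj\X$ lie in $[0,R]$, so each entry of $\M$ has variance at most $\epsilon^2/32$. Bounding the cut norm by the mean absolute entry, we obtain
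\begin{equation}
\label{eq:noise}
\E\big\|\M-\E[\Proj\X]\big\|_\square\leq\epsilon/\sqrt{32}<\epsilon/4.
\end{equation}
By (\ref{eq:bias}) and (\ref{eq:noise}), some outcome satisfies $\|\X-\M\|_\square<\epsilon/2$.

Each copy of $\Proj\X$ is the sum, over its at most $2^q$ classes $\mathcal{S}$, of the matrices $\mathbf{1}_{\mathcal{S}}\bar{\mathbf{x}}_{\mathcal{S}}^\top$, where $\bar{\mathbf{x}}_{\mathcal{S}}^\top$ is the non-negative mean row of $\mathcal{S}$. Hence $\M=\Y\Z^\top$ with non-negative $\Y,\Z\in\mathbb{R}^{N\times8q2^q}$, and Lemma \ref{lem:factor} applies.
\end{proof}

\begin{remark}
The proof describes a randomized encoder. By (\ref{eq:noise}) and Markov's inequality, one run succeeds with probability at least $1-1/\sqrt2>1/4$. As $\X$ vanishes outside $E$, computing all labels, mean rows and features takes $O(q|E|+CN)$ operations.
\end{remark}

\section{Extended Related Work}
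\label{app:related}

\subsection{Weak Regularity Lemmas}

The weak regularity lemma is due to Frieze and Kannan \cite{FK}. The versions used in \cite{PieClam} are the partition form \cite{FK,LS} and the intersecting community form \cite{ICG}. Short proofs of weak regularity have been phrased in terms of boosting \cite{TTV}, linear algebra \cite{BL} and subgradient descent \cite{IV}. They improve an approximation along a violated block, and bound the number of improvements by a potential function.

A weak regularity partition could also be inserted into Lemma \ref{lem:factor}. This would remove the allocation of communities to pairs of classes in \cite{PieClam}, but the approximation would still come from the regularity lemma. Appendix \ref{app:cone} removes that step as well: it has no search for violated blocks, no refinement, and no potential function. Its output is an average of partitions rather than one regular partition, which is all that the decoder needs.

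\subsection{Sampling and Random Partitions}

Estimating the number of neighbors of a node in an unknown set from a small sample, as $\mathbf{h}$ does, is a classical tool for dense graph problems \cite{AKK,GGR}. The closest earlier work to our construction is by Ishigami \cite{Ishigami} and Tao \cite{Tao}, who obtain regular partitions by labeling nodes with their adjacencies to random nodes. They also randomize the size of the sample, and use the fact that a bounded monotone energy must stabilize. Pinning lemmas, such as that of \cite{RT}, use entropy in a similar way. Our sample size is fixed, and there is no such step.

We borrow two further ideas. Bounding the error of a conditional mean by that of an explicit estimator is used by El Alaoui and Montanari \cite{EM} to decompose measures into mixtures. Replacing an expectation by an average of independent copies is Maurey's empirical method \cite{Pisier}. Our contribution is to combine these with random labels, so as to obtain a non-negative factorization in cut norm directly.

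\subsection{Spectral Truncation and Indefinite Factorizations}

It is well known that keeping the $K$ eigenvalues of largest magnitude of a bounded symmetric matrix gives cut norm error $O(K^{-1/2})$. For example, \cite{ICG} uses this fact to initialize intersecting communities. Appendix \ref{app:free} is a variant of that argument, and we claim no new approximation principle there. Since Lemma \ref{lem:factor} accepts non-symmetric products, any maximal orthonormal family works, and there is no need for eigenvectors or for splitting coefficients by sign.

Lemma \ref{lem:factor} itself is the polarization identity. Chanpuriya et al.\ \cite{Chan} also symmetrize a product of two factors to obtain homophilous and heterophilous communities. They proceed by eigendecomposition, and their goal is the exact representation of sparse graphs.

\end{document}
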